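# Gaussian Process Bandits: The Optimal Regret at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the smallest cumulative regret $g(t,u)$ that an algorithm can guarantee in $t$ rounds with probability $1-e^{-u}$ when the objective is sampled from a Gaussian process. For every covariance, we bound $g$ from above and below by the same deterministic functional, up to logarithmic factors in the regret and in $u$. The result holds once $u$ is at least logarithmic in the horizon and in the size of a discretization of the search space. It rests on a structure theorem: with probability $1-e^{-u}$, a Gaussian sample looks from its maximum like an RKHS function whose squared norm and effective dimension are about $u$. For Matérn processes of any smoothness and dimension, including the Ornstein-Uhlenbeck process, we determine $g(t,u)$ up to constants and show that the UCB rule is optimal within a factor $\sqrt{\log t}$.

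## 1 Introduction

Guarantees for Gaussian process bandits usually have the form $\Pr[R_t\le g]\ge1-e^{-u}$, where $R_t$ is the cumulative regret. Srinivas et al. (2012) obtained $g$ of order $\sqrt{tu\gamma_t}$, where $\gamma_t$ is the maximum information gain. Contal and Vayatis (2016) extended this bound to general search spaces by generic chaining, and set out to assess its optimality. Their lower bound, however, concerns the supremum of the process rather than the regret.

Later work points in two directions. For the worst function in an RKHS ball, the information gain is essentially unavoidable (Scarlett et al., 2017; Cai and Scarlett, 2021; Ma and Scarlett, 2026). For a sample of the process it can be far too pessimistic. The regret is about $\sqrt t$ for smooth processes on an interval (Scarlett, 2018) and for Brownian motion (Wang et al., 2022). Iwazaki (2025) proved the same rate for Matérn processes in dimension $D$ when $2\nu+D\le\nu^2$. His constants depend on the confidence level in an unknown way, and he leaves high-probability lower bounds open.

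In this paper we determine the optimal guarantee $g(t,u)$ and connect the two regimes. Consider any centered Gaussian process on $N$ points, and let $L=\log(Nt)$. For $u\ge CL$ we prove
$$\sqrt L\;\Gamma\Big(t,\frac{u}{CL}\Big)\ \le\ g(t,u)\ \le\ C\log t\;\Gamma\big(t,CL^3u\big), \tag{1}$$
with universal constants. The functional $\Gamma(t,u)$ is the worst cost of certifying the optimum of a function whose squared RKHS norm is at most $u$ and whose near-optimal points have effective dimension at most $u$. The dimension constraint is what separates the Bayesian problem from the worst-case one. Once $u$ exceeds $\gamma_t$, up to logarithms, the bound $\sqrt{tu\gamma_t}$ becomes tight up to logarithms.

For Matérn processes of smoothness $\nu>0$ on $[0,1]^D$ no logarithm is lost. For $t\ge C$ and $u\ge C\log t$,
$$g(t,u)\ \asymp\ \sqrt{t\,u\,\min\big\{u^{1+D/(2\nu)},\ t^{D/(2\nu+D)}\big\}}. \tag{2}$$
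The second term of the minimum is the information gain rate (Janz et al., 2026). Below the crossover, smoothness and dimension affect only the tail: the smallest achievable value of $\Pr[R_t>z\sqrt t]$ is $\exp(-\Theta(z^{4\nu/(4\nu+D)}))$. For the Ornstein-Uhlenbeck process, $g(t,u)\asymp\min\{u^{3/2}t^{1/2},\,u^{1/2}t^{3/4}\}$.

Several ingredients come from earlier work. Pricing exploration by a design problem goes back to Graves and Lai (1997) and Lattimore and Szepesvári (2017). Our algorithm is a Bayesian version of the phased design method of Wagenmaker et al. (2021). Hiding a spike among many locations is the standard lower bound device (Grünewälder et al., 2010; Scarlett et al., 2017). The main new steps are the exponential bounds on the shape of a sample near its maximum.

Section 2 sets up the problem and Section 3 studies the geometry of a sample. Upper bounds are derived in Section 4 and lower bounds in Section 5.

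## 2 Gaussian Process Bandits at a Prescribed Confidence

Let $f$ be a separable centered Gaussian process on $\mathcal X$ with covariance $k$, where $k(x,x)\le1$. At round $i$ an algorithm selects $x_i$ and observes $f(x_i)$ plus independent $\mathcal N(0,\eta^2)$ noise, with $\eta>0$. For $t\ge2$ define
$$R_t=t\sup_xf(x)-\sum_{i\le t}f(x_i),\qquad g(t,u)=\inf\big\{g:\text{some algorithm has }\Pr[R_t>g]\le e^{-u}\big\}.$$
Algorithms may be randomized and may know $k,\eta,t,u$. We make no claim about running time.

**Discretization.** The following lemma, proved in Appendix A, reduces both upper and lower bounds to finite spaces.

**Lemma 1 (Reduction to a finite space).** *Let $u\ge4$, let $\mathcal T\subset\mathcal X$ be finite, and let $p:\mathcal X\to\mathcal T$ be measurable. Suppose that $\Pr[\sup|f-f\circ p|>\omega]\le e^{-u}$ and $t\omega^2\le\eta^2u/2$. Then*
$$g_{\mathcal X}(t,u/2)\le g_{\mathcal T}(t,u)+t\omega,\qquad g_{\mathcal T}(t,u/5)\le g_{\mathcal X}(t,u)+t\omega .$$

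The chaining upper bound of Contal and Vayatis (2016), applied to $f$ and $-f$, provides such maps. If the covering numbers of the canonical metric grow polynomially, one can take $\omega\le\eta\sqrt u/t$ with $\log|\mathcal T|=O(\log t)$.

**Notation.** From now on $|\mathcal X|=N\ge2$ and $L=\log(Nt)$. Write $f(x)=\langle\phi_x,\theta\rangle$, where $\theta$ is a standard Gaussian vector of the RKHS $\mathcal H$, and write $h(x)=\langle\phi_x,h\rangle$ for $h\in\mathcal H$. We assume that $\delta=\max_{x,y}|\phi_x-\phi_y|$ is positive.

A *design* is a map $n:\mathcal X\to\mathbb N$, and its size is $\sum_xn(x)$. After making these queries, adaptively or not, $\theta$ has a Gaussian posterior with covariance $V_n^{-1}$, where
$$V_n=I+\eta^{-2}\sum_xn(x)\phi_x\phi_x^\top .$$
Let $\sigma_n(x)$ and $\sigma_n(x,y)$ be the posterior standard deviations of $f(x)$ and of $f(x)-f(y)$. The information gain $\gamma_t$ is the maximum of $\frac12\log\det V_n$ over designs of size $t$.

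We use $\Pr[|\mathcal N(0,1)|>z]\le e^{-z^2/2}$, and the Cameron-Martin bound for symmetric sets $S$:
$$\Pr[\theta\in h+S]\ge e^{-|h|^2/2}\Pr[\theta\in S]. \tag{3}$$
The constants $c,C$ are universal, except in statements on Matérn-type processes, where they may depend on $k,\eta,\nu,D$.

## 3 The Geometry of a Sample near its Maximum

### 3.1 Gaps, Costs and Dimension

The *gap function* of $h$ is $\Delta_h=\max h-h$. For a weight $w:\mathcal X\to(0,\infty)$ define
$$\operatorname{cost}_u(w)=\min\Big\{\sum_xn(x)w(x)\ :\ \sqrt u\,\sigma_n(x,y)\le w(x)+w(y)\ \ \forall x,y\Big\},$$
$$\dim(w)=\min\Big\{\dim E\ :\ \operatorname{dist}(\phi_x-\phi_y,E)\le w(x)+w(y)\ \ \forall x,y\Big\},$$
where $n$ ranges over designs and $E$ over subspaces of $\mathcal H$. For $w=\Delta_h+\varepsilon$, the first quantity is the regret paid to learn the gaps at resolution $\varepsilon$. The second counts the directions in which the prior fluctuations exceed the gaps. The functional in (1) is
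$$\Gamma(t,u)=\sup\Big\{\min\big(t\varepsilon,\operatorname{cost}_u(\Delta_h+\varepsilon)\big)\ :\ \varepsilon>0,\ \ |h|^2\le u,\ \ \dim(\Delta_h+\varepsilon)\le u\Big\}.$$
It is nondecreasing in $u$.

**Lemma 2 (Elementary properties).**

1. *If $aw\le w'\le bw$, then $\operatorname{cost}_{b^2u}(w')\ge a\operatorname{cost}_u(w)$.*
2. *Let $w=\Delta_h+\varepsilon$. If $|(h'-h)(x)-(h'-h)(y)|\le\frac14(w(x)+w(y))$ for all $x,y$, then $\frac12w\le\Delta_{h'}+\varepsilon\le\frac32w$.*
3. *For $u\ge3$, $\Gamma(t,u)\ge\delta\sqrt u/3$.*

*Proof.* For the first claim, any design feasible on the left is feasible on the right.

For the second, comparison with a maximizer of $h$ gives $\Delta_{h'}(x)\ge\Delta_h(x)-\frac14(w(x)+\varepsilon)$. For every $y$ we also have
$$h'(y)-h'(x)\le\Delta_h(x)-\Delta_h(y)+\tfrac14(w(x)+w(y))\le\Delta_h(x)+\tfrac14(w(x)+\varepsilon).$$
It remains to use $\varepsilon\le w(x)$.

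For the third, take $h=0$ and $\varepsilon=\delta\sqrt u/3$. The dimension is zero and the empty design is infeasible. ∎

### 3.2 A Structure Theorem for Arbitrary Covariances

The RKHS norm of a sample may be as large as $\sqrt N$. Its gap function is much simpler.

**Theorem 1 (Structure of the gaps).** *Let $u\ge\log N$. With probability at least $1-e^{-u}$ there are $h\in\mathcal H$ and a subspace $E$ such that*
$$|h|^2\le Cu\log^2N,\qquad\dim E\le Cu\log N,\qquad\Delta_f\le\Delta_h\le C(\log N)^{3/2}\Delta_f,$$
*and $\operatorname{dist}(\phi_x-\phi_y,E)\le\Delta_h(x)+\Delta_h(y)$ for all $x,y$.*

The proof is in Appendix B. It uses a barycentric subdivision of the cone of samples with a given maximizer. A change of variables shows that a sample is exponentially unlikely to have small weight on all of the first $u$ or so barycenters of its cell.

### 3.3 Near-Optimal Sets of Matérn Processes

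A continuous centered Gaussian process on $[0,1]^D$ is of *Matérn type* with smoothness $\nu>0$ if its RKHS is the Sobolev space $H^{\nu+D/2}$, with an equivalent norm. This includes all Matérn covariances and does not require stationarity.

The canonical metric of such a process is Hölder continuous. By Lemma 1 we replace the cube by a dyadic grid with mesh of order $t^{-C}$, so that $L\asymp\log t$. This changes $u$ by a constant factor and the regret by at most $\eta\sqrt u$.

Let $\mathcal X_\varepsilon=\{x:\Delta_f(x)\le\varepsilon\}$. The next three lemmas concern Matérn-type processes and are proved in Appendix C.

**Lemma 3 (Near-optimal sets are small).** *Let $u\ge L$. With probability at least $1-e^{-2u}$, for every $j\ge0$ the set $\mathcal X_{2^{-j\nu}}$ meets at most $Cu$ dyadic cubes of side $2^{-j}$. On this event, for all $A\ge1$ and $\varepsilon>0$, the vectors $(\phi_x)_{x\in\mathcal X_\varepsilon}$ lie within $\varepsilon/(A\sqrt u)$ of a subspace of dimension at most $C_AK(\varepsilon)$, where*
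$$K(\varepsilon)=\min\big\{u^{1+D/(2\nu)},\ (\sqrt u/\varepsilon)^{D/\nu}\big\}.$$

**Lemma 4 (Plateaus).** *There is $C_0$ such that, for all dyadic $r\le R\le1$,*
$$\Pr\big[\Delta_f\le C_0r^\nu\text{ on }[0,R]^D\big]\ge\exp\Big(-C_0\big((R/r)^D+\log(1/r)\big)\Big).$$

**Lemma 5 (Spikes).** *There is $c_0>0$ with the following property. Let $R\le1$ and $r'\le R/C$ be dyadic, with $r'$ at least the mesh. For every design $n$ of size at most $t$ there are $x,y\in[0,R]^D$ with*
$$\sigma_n(x,y)\ge c_0\min\big\{r'^{\,\nu},\ (R/r')^{D/2}t^{-1/2}\big\}.$$

## 4 Regret Bounds

### 4.1 A Phased Algorithm

Set $\varepsilon_j=12\delta\sqrt u\,2^{-j}$ and $J=\lceil\log_2t\rceil$. Until the $t$ rounds are used, phase $j=0,1,\dots$ proceeds as follows.

- Compute the posterior mean $\mu$ and set $w_j=\Delta_\mu+\varepsilon_j$.
- If $j=J$ or $\operatorname{cost}_{36^2u}(w_j)>t\varepsilon_j$, query a maximizer of $\mu$ in all remaining rounds.
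- Otherwise, query a design attaining $\operatorname{cost}_{36^2u}(w_j)$ and go to the next phase.

**Proposition 1 (Generic regret bound).** *For $u\ge L$, with probability at least $1-e^{-2u}$,*
$$R_t\le\varepsilon_0+3\sum_{j<J}\min\big(t\varepsilon_j,\operatorname{cost}_{72^2u}(\Delta_f+\varepsilon_j)\big).$$

*Proof.* Outside an event of probability $tN^2e^{-9u/2}\le e^{-2u}$, every increment of $f$ is at all times within $3\sqrt u$ posterior standard deviations of its posterior mean.

Let $v_j=\Delta_f+\varepsilon_j$. We show by induction that $\frac12v_j\le w_j\le\frac32v_j$. For $j=0$ this follows from Lemma 2.2, since $3\delta\sqrt u=\varepsilon_0/4$. After phase $j$, the error on $f(x)-f(y)$ is at most
$$\tfrac1{12}\big(w_j(x)+w_j(y)\big)\le\tfrac14\big(v_{j+1}(x)+v_{j+1}(y)\big),$$
so Lemma 2.2 applies again.

Lemma 2.1 now gives $\operatorname{cost}_{36^2u}(w_j)\le\frac32\operatorname{cost}_{72^2u}(v_j)$. A phase that queries its design has regret at most $2\operatorname{cost}_{36^2u}(w_j)\le2t\varepsilon_j$. In the last phase the maximizer of $\mu$ has gap at most $\varepsilon_j$, so the regret is at most $t\varepsilon_j$. This is below $\operatorname{cost}_{36^2u}(w_j)$ if $j<J$, and at most $\varepsilon_0$ if $j=J$. ∎

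### 4.2 Results for Arbitrary Covariances

**Theorem 2 (Upper bound).** *For $u\ge L$, $\ g(t,u)\le C\log t\;\Gamma(t,CL^3u)$.*

*Proof.* Apply Proposition 1, and Theorem 1 at level $2u$. Both hold with probability at least $1-e^{-u}$. For every $\varepsilon>0$, Lemma 2.1 gives
$$\operatorname{cost}_{72^2u}(\Delta_f+\varepsilon)\le\operatorname{cost}_{CL^3u}(\Delta_h+\varepsilon).$$
The pair $(h,\varepsilon)$ is admissible in $\Gamma(t,CL^3u)$, which therefore bounds each term of the sum. Lemma 2.3 handles $\varepsilon_0$. ∎

### 4.3 Results for Matérn Processes

We use the classical exchange argument for optimal designs (Kiefer and Wolfowitz, 1960; Fedorov, 1972).

**Lemma 6 (Designs on a nearly flat set).** *Suppose the vectors $(\phi_x)_{x\in S}$ lie within $s$ of a subspace of dimension $m$. For each integer $q\ge1$, some design $n$ of size $q$ supported on $S$ satisfies $\sigma_n^2(x)\le(1+\eta^2)(m/q+s^2/\eta^2)$ on $S$.*

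*Proof.* Choose $x_1,\dots,x_q\in S$ maximizing $\det V_n$. Let $a_i\le1$ be the posterior variance at $x_i$ when the $i$-th query is removed. Exchanging $x_i$ for $x\in S$ cannot increase the determinant, so $\sigma_n^2(x)\le a_i$ for every $i$. Moreover,
$$\sum_i\frac{a_i}{\eta^2+a_i}=\operatorname{tr}(I-V_n^{-1})\le m+\frac{qs^2}{\eta^2},$$
because $I-V_n^{-1}$ is dominated both by $I$ and by $V_n-I$. Take the smallest $a_i$. ∎

Write $K_*=\min\{u^{1+D/(2\nu)},t^{D/(2\nu+D)}\}$.

**Theorem 3 (Upper bounds for Matérn processes).** *For a Matérn-type process and $u\ge C\log t$, we have $g(t,u)\le C\sqrt{tuK_*}$. Moreover, the UCB rule on the grid, which maximizes the posterior mean plus $3\sqrt u$ posterior standard deviations, has $R_t\le C\sqrt{tuK_*\log t}$ with probability at least $1-e^{-u}$.*

*Proof.* Work on the event of Lemma 3. By Lemma 6, for each $\varepsilon'>0$ there is a design on $\mathcal X_{\varepsilon'}$, of size at most $CuK(\varepsilon')/\varepsilon'^2$, with $\sigma_n\le\varepsilon'/(144\sqrt u)$ on that set. The empty design suffices when $\varepsilon'\ge144\sqrt u$.

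Add these designs over $\varepsilon'=2^i\varepsilon$, $i\ge0$. Every $x$ belongs to one of these sets with $\varepsilon'\le2(\Delta_f(x)+\varepsilon)$. The sum is therefore feasible, and
$$\operatorname{cost}_{72^2u}(\Delta_f+\varepsilon)\le CuK(\varepsilon)/\varepsilon .$$
For either term in the definition of $K$, the dyadic sum of $\min(t\varepsilon,uK(\varepsilon)/\varepsilon)$ decays geometrically on both sides of its peak. It is thus at most $C\sqrt{tuK_*}$, and Proposition 1 gives the first claim.

The confidence intervals of the UCB rule hold with probability at least $1-e^{-2u}$. They imply that a query with gap in $(\varepsilon/2,\varepsilon]$ has posterior standard deviation at least $s=\varepsilon/(12\sqrt u)$. Let $n$ be the design formed by these queries, and let $q$ be its size. If $q\ge1$ then $s\le1$, and
$$q\log(1+s^2/\eta^2)\le\log\det V_n\le C_AK(\varepsilon)\log(1+t/\eta^2)+q\,(12s/A)^2/\eta^2 .$$
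The second inequality is Fischer's determinant inequality for the subspace of Lemma 3. Taking $A$ large gives $q\le CuK(\varepsilon)\log t/\varepsilon^2$. Since also $q\le t$, summing $q\varepsilon$ over dyadic $\varepsilon$ completes the proof. ∎

## 5 Tightness Results

### 5.1 A Confident Algorithm Must Certify

The posterior is Gaussian however the queries are chosen. Hence an algorithm that rarely fails must have built a feasible design.

**Proposition 2 (Generic lower bound).** *Let $u\ge128L$. Suppose that for some $\varepsilon,G>0$,*
$$\Pr\big[\min\big(t\varepsilon,\operatorname{cost}_{u/16}(\Delta_f+\varepsilon)\big)\ge G\big]\ge e^{-u/64}.$$
*Then $g(t,u)\ge G/2$.*

*Proof.* Consider an algorithm with $\Pr[R_t>g]\le e^{-u}$, where $g>0$. If $g\ge t\varepsilon$, then $g\ge G$. Otherwise set $m=\lceil g/\varepsilon\rceil\le t$.

Let $\mathcal F$ be generated by the internal randomness and the first $m-1$ observations. It determines $x_1,\dots,x_m$. Given $\mathcal F$, the variable
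$$Z_x=f(x)-\frac1m\sum_{i\le m}f(x_i)$$
is Gaussian, say with mean $a_x$ and standard deviation $s_x$. It satisfies $-\Delta_f(x)\le Z_x\le R_t/m$.

By Markov's inequality and a union bound, the following three statements hold outside an event of probability $e^{-u}+e^{-u/2}+Ne^{-u/32}<e^{-u/64}$:
$$R_t\le g,\qquad\Pr[R_t>g\mid\mathcal F]\le e^{-u/2},\qquad Z_x\le a_x+\tfrac14\sqrt u\,s_x\ \ \forall x.$$
Since $\Pr[\mathcal N(0,1)>\sqrt u/2]>e^{-u/2}$, the second statement forces $a_x+\frac12\sqrt u\,s_x\le g/m\le\varepsilon$. The third then gives $\frac14\sqrt u\,s_x\le\Delta_f(x)+\varepsilon$.

By the triangle inequality, the first $m-1$ queries form a feasible design for $\operatorname{cost}_{u/16}(\Delta_f+\varepsilon)$. Its cost is at most $R_t+(m-1)\varepsilon\le2g$. This event intersects the one in the hypothesis, so $G\le2g$. ∎

### 5.2 Lower Bounds for Arbitrary Covariances

**Theorem 4 (Lower bound).** *There is a universal $C_1$ such that $g(t,C_1Lv)\ge3\sqrt L\,\Gamma(t,v)$ for all $v\ge3$.*

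*Proof.* Let $(h,\varepsilon)$ be admissible for $\Gamma(t,v)$. Put $w=\Delta_h+\varepsilon$ and let $E$ attain $\dim(w)$. By Lemma 2.3 we may assume $\varepsilon\ge\delta\sqrt v/(3t)$. Set $\lambda=12\sqrt L$ and
$$S=\big\{\xi:\ |\langle\phi_x-\phi_y,\xi\rangle|\le\tfrac\lambda4(w(x)+w(y))\ \ \forall x,y\big\}.$$

With probability at least $1/2$, the component of $\theta$ orthogonal to $E$ contributes at most $2\sqrt L(w(x)+w(y))$ to every increment. Independently, its component in $E$ has norm at most $\varepsilon/\delta$ with probability at least $(c/t)^v$. These two events imply $\theta\in S$. By (3),
$$\Pr[\theta\in\lambda h+S]\ge e^{-CLv}.$$

On this event, Lemma 2.2 gives $\frac\lambda2w\le\Delta_f+\lambda\varepsilon\le\frac{3\lambda}2w$. Lemma 2.1 then gives
$$\operatorname{cost}_{9\lambda^2v/4}(\Delta_f+\lambda\varepsilon)\ge\tfrac\lambda2\operatorname{cost}_v(w).$$
For large $C_1$, Proposition 2 at resolution $\lambda\varepsilon$ yields $g(t,C_1Lv)\ge\frac\lambda4\min(t\varepsilon,\operatorname{cost}_v(w))$. ∎

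Theorems 2 and 4 prove (1). Taking $h=0$ gives a converse to the bound of Srinivas et al. and of Contal and Vayatis.

**Corollary 1 (Information gain governs the far tail).** *Let $\ell=2+\log(1+t/\eta^2)$. For every covariance with $\gamma_t\ge2\ell$ and every $u\ge3C_1L\gamma_t$,*
$$g(t,u)\ge c\,\eta\sqrt{tu\gamma_t/\ell}.$$

*Proof.* Let $n$ minimize $s=\max_{x,y}\sigma_n(x,y)$ among designs of size $t$. Put $v=u/(C_1L)$, $h=0$ and $\varepsilon=s\sqrt v/3$.

At most $3\gamma_t\le v$ eigenvalues of $V_n$ exceed $2$. Each $\phi_x-\phi_y$ is within $\sqrt2s\le2\varepsilon$ of the span of their eigenvectors, so $(0,\varepsilon)$ is admissible. By the definition of $s$, every feasible design has size greater than $t$. Theorem 4 gives $g(t,u)\ge c\,ts\sqrt u$.

It remains to bound $s$. The average of $f$ over the design $n$ has posterior variance at most $\eta^2/t$. Hence $\sigma_n(x)\le s+\eta/\sqrt t$ for all $x$. Set $q=(1+s\sqrt t/\eta)^2$. Then $\operatorname{tr}\big(V_n^{-1}(V_{n'}-I)\big)\le q$ for every design $n'$ of size $t$, including $n$. By monotonicity and concavity of $\log\det$,
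$$\log\det V_{n'}\le\log\det V_n+q\le(\ell-1)\operatorname{tr}(I-V_n^{-1})+q\le\ell q.$$
Thus $q\ge2\gamma_t/\ell\ge4$, and $s\ge\frac12\eta\sqrt{q/t}$. ∎

### 5.3 Lower Bound for Matérn Processes

The powers of $u$ in (2) have a simple origin. With probability $e^{-u}$ the sample has a plateau of about $u$ cells. Each cell contains $u^{D/(2\nu)}$ places where a spike of $\sqrt u$ standard deviations could hide. Excluding a spike at confidence $1-e^{-u}$ costs one more factor $u$.

**Theorem 5 (Lower bound for Matérn processes).** *For a Matérn-type process, $t\ge C$ and $u\ge C\log t$, we have $g(t,u)\ge c\sqrt{tuK_*}$.*

*Proof.* Let $a\le1$ be a constant chosen below. Let $r'$ be the largest dyadic number with $r'^{\,\nu}\le a\sqrt{K_*/t}$, and set $\varepsilon=c_0\sqrt u\,r'^{\,\nu}/17$. Let $r$, and then $R$, be the largest dyadic numbers at most $1$ such that
$$C_0r^\nu\le\varepsilon,\qquad(R/r)^D\le u/(128C_0).$$
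Since $\log(1/r)=O(\log t)$, Lemma 4 shows that $\Delta_f\le\varepsilon$ on $[0,R]^D$ with probability at least $e^{-u/64}$.

We have $(R/r')^D\ge c_1K_*$ for a constant $c_1\le1$ independent of $a$. If $R=1$, this follows from $K_*\le t^{D/(2\nu+D)}$. Otherwise $R/r\ge cu^{1/D}$ and $r/r'\ge cu^{1/(2\nu)}$.

Choose $a=\sqrt{c_1}$. By Lemma 5, every design of size at most $t$ leaves a pair in $[0,R]^D$ with $\sigma_n(x,y)\ge17\varepsilon/\sqrt u$. On the plateau event, feasibility for $\operatorname{cost}_{u/16}(\Delta_f+\varepsilon)$ requires $\sigma_n(x,y)\le16\varepsilon/\sqrt u$. The cost is therefore at least $t\varepsilon$, and Proposition 2 gives $g(t,u)\ge t\varepsilon/2$. ∎

Theorems 3 and 5 prove (2).

## Appendix A. Proof of Lemma 1 (Reduction to a Finite Space)

For the first inequality, run an algorithm for $\mathcal T$ and use a union bound.

For the second, take an algorithm for $\mathcal X$ with $\Pr[R_t>g]\le e^{-u}$. Whenever it requests $x_i$, query $p(x_i)$ and return the answer to it. Given $f$ with $\sup|f-f\circ p|\le\omega$, the likelihood ratio of this simulated history to the true one has second moment at most $e^{t\omega^2/\eta^2}\le e^{u/2}$.

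By the Cauchy-Schwarz inequality, outside an event of probability $e^{-u/4}+e^{-u}\le e^{-u/5}$, the approximation holds and the requested points have regret at most $g$. The queried points then have regret at most $g+t\omega$. ∎

## Appendix B. Proof of Theorem 1 (Structure of the Gaps)

Gaps depend only on the projection onto the span of the differences $\phi_x-\phi_y$, so we work in that span. Set
$$m=\lceil u+\log4N\rceil,\qquad\rho^2=2m(1+\log N),\qquad s=\frac m{20\rho},\qquad\kappa=\sqrt{2\log4N}.$$
Then $N^me^{-\rho^2/2}=e^{-m}$, $s\le\rho$ and $\kappa\ge2$.

If the span has dimension at most $m$, let $E$ be the whole span and $h=\theta$. The $\chi^2$ tail bound finishes the proof. Assume from now on that the dimension exceeds $m$.

Fix $x_0$, and put $a_x=\phi_{x_0}-\phi_x$ and
$$\mathcal K=\{h:\langle a_x,h\rangle\ge0\ \ \forall x\}.$$
This is a pointed polyhedral cone, and $\Delta_h(x)=\langle a_x,h\rangle$ for $h\in\mathcal K$. We may assume it has nonempty interior. By a union bound over $x_0$, it suffices to prove the conclusion on $\mathcal K$ outside an event of probability $4e^{-m}$.

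**Step 1: thick faces.** A *chain* is a sequence $\mathcal K=F_0\supset\dots\supset F_j$ in which each face is a facet of the previous one. There are at most $N^m$ chains with $j<m$, and hence at most $N^m$ faces of codimension less than $m$.

For such a face $F$, let $\alpha_F$ be its standard Gaussian measure within its span. Let $b_F$ and $\Sigma_F$ be the mean and covariance of that Gaussian conditioned on $F$. The vector $b_F$ lies in the relative interior of $F$, so it is nonzero. Set $e_F=b_F/|b_F|$.

The conditioned law has relative entropy $\log(1/\alpha_F)$. Since Gaussians maximize entropy for a given covariance,
$$\log\frac1{\alpha_F}\ge\frac12|b_F|^2+\frac12\sum_i(\lambda_i-1-\log\lambda_i),$$
where the $\lambda_i$ are the eigenvalues of $\Sigma_F$ on the span of $F$.

Call $F$ *thick* if $\alpha_F\ge e^{-2\rho^2}$. In that case $|b_F|\le2\rho$, and at most $7\rho^2$ of the $\lambda_i$ are below $1/4$. Let $P_F$ be the projection onto the eigenvectors with $\lambda_i\ge1/4$.

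Under the conditioned law, $\langle a_x,\cdot\rangle$ is nonnegative and log-concave, so its standard deviation is at most its mean. For thick $F$ we obtain
$$\operatorname{tr}(I-P_F)\le8\rho^2,\qquad|P_Fa_x|\le2\langle a_x,b_F\rangle\le4\rho\langle a_x,e_F\rangle. \tag{4}$$

**Step 2: barycentric coordinates.** Starting from $\theta\in\mathcal K$, move in the direction $-e_{F_0}$ until reaching a facet $F_1$. Continue in the direction $-e_{F_1}$, and so on. Each move ends because the faces are pointed. Up to a null set, this partitions $\mathcal K$ into cells indexed by chains $F_0\supset\dots\supset F_m$, in which
$$\theta=\sum_{j<m}s_je_{F_j}+\theta',\qquad s_j>0,\quad\theta'\in\operatorname{relint}F_m .$$
On each cell, $(s_0,\dots,s_{m-1},\theta')$ are linear coordinates.

**Step 3: four unlikely events.** We discard the following events, each of probability at most $e^{-m}$.

(a) *Some face of codimension less than $m$ has $\langle\theta,e_F\rangle>\rho$.* This is a union bound.

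(b) *Event (a) fails, $\theta\in\mathcal K$, and $\sum_{j<m}s_j<s$.* Multiplying all the $s_j$ by $4$ preserves each cell, so it is injective, and its Jacobian is $4^m$. On this event it multiplies the Gaussian density by at least
$$e^{-3s\rho-9s^2/2}\ge e^{-3m/8}.$$
The image has probability at most one. The event therefore has probability at most $4^{-m}e^{3m/8}\le e^{-m}$.

(c) *We have $\theta\in\mathcal K$, and for some $j<m$ the face $F_j$ is not thick while $\sum_{i<j}s_i\le s$.* Fix the chain up to $F_j$. The component of $\theta$ orthogonal to the span of $F_j$ determines $s_0,\dots,s_{j-1}$. The other component must then lie in a translate of $F_j$ by a vector of norm at most $s$. By Cauchy-Schwarz, this has probability at most $e^{s^2/2}\alpha_{F_j}^{1/2}\le e^{-\rho^2/2}$. Sum over the chains.

(d) *For some thick $F$, the distance from $\theta$ to $S_F=\{y:|\langle a_x,y\rangle|\le\kappa|P_Fa_x|\ \forall x\}$ exceeds $7\rho$.* Each of the events $P_F\theta\in S_F$ and $|\theta-P_F\theta|^2\le32\rho^2$ has probability at least $3/4$. The median distance is thus at most $6\rho$. Apply Gaussian concentration and a union bound.

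**Step 4: construction of $E$ and $h$.** Take $\theta\in\mathcal K$ outside these events. Stop the path of Step 2 when its length reaches $s$. We obtain
$$z=s\sum_jp_je_{F_j},\qquad p_j\ge0,\quad\sum_jp_j=1,$$
where only thick faces appear. Both $z$ and $\theta-z$ belong to $\mathcal K$, so $0\le\langle a_x,z\rangle\le\Delta_f(x)$.

Let $\bar P=\sum_jp_jP_{F_j}$, and let $E$ be spanned by its eigenvectors with eigenvalue below $1/2$. Put $\Lambda=4\kappa\rho/s\le C(\log N)^{3/2}$. By (4), $\dim E\le16\rho^2$ and
$$\operatorname{dist}(a_x,E)\le2|\bar Pa_x|\le(8\rho/s)\langle a_x,z\rangle\le\Lambda\langle a_x,z\rangle .$$

Choose $y_j\in S_{F_j}$ within $7\rho$ of $\theta$, and let $y=\sum_jp_jy_j$. Then $|\theta-y|\le7\rho$, and (4) gives $|\langle a_x,y\rangle|\le\Lambda\langle a_x,z\rangle$. Finally set
$$h=\theta-y+2\Lambda z.$$
We have $|h|\le(7+8\kappa)\rho$ and
$$\Delta_f(x)+\Lambda\langle a_x,z\rangle\le\langle a_x,h\rangle\le(1+3\Lambda)\Delta_f(x).$$
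In particular $h\in\mathcal K$, the middle term is $\Delta_h(x)$, and $\operatorname{dist}(a_x,E)\le\Delta_h(x)$. The triangle inequality gives the statement for pairs. ∎

## Appendix C. Proofs for Matérn Processes

### C.1 A Spline Representation

Fix an integer $p>\nu+D/2+2$. Let $B$ be the tensor-product cardinal B-spline supported on $[0,p]^D$. For $j\ge0$ let $B_{jk}(x)=B(2^jx-k)$, keeping those $k\in\mathbb Z^D$ whose support meets the open unit cube.

At each level these functions are nonnegative, sum to one, and are polynomial on dyadic cubes. A spline of level $j$ is also a spline of level $j+1$. Each new coefficient is a convex combination of the coefficients of its *parents*, whose supports contain its own.

By DeVore and Popov (1988, Section 5),
$$\|h\|^2_{H^{\nu+D/2}}\asymp\inf\Big\{\sum\lambda_{jk}^2\ :\ h=\sum2^{-j\nu}\lambda_{jk}B_{jk}\Big\}. \tag{5}$$
Consider $\tilde f=\sum2^{-j\nu}\xi_{jk}B_{jk}$, with independent standard Gaussians $\xi_{jk}$. By (5), its RKHS norm is equivalent to that of $f$. Its covariance $\tilde k$ therefore satisfies
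$$c^2\tilde k\preceq k\preceq C^2\tilde k. \tag{6}$$

### C.2 Proof of Lemma 3

Let $M_j$ be the number of cubes of level $j$ meeting $\mathcal X_{2^{-j\nu}}$, and let $M=\max_jM_j\ge1$. Levels finer than the grid do not increase $M$, so only $O(L)$ levels matter.

Fix such a level $j$ and let $\varepsilon=2^{-j\nu}$. Split its cubes into $p^D$ classes according to their position modulo $p$. Within a class, each cube $Q$ has a spline that is bounded below on $Q$ by a positive constant and vanishes on the other cubes.

By (6), $f$ has the law of an independent process plus $c\varepsilon$ times the sum of these splines, weighted by independent standard Gaussians $\xi_Q$. Condition on the independent process. Then $Y_Q=\max_Qf$ is an increasing function of $\xi_Q$ alone, with slopes between $c'\varepsilon$ and $\varepsilon$.

For a threshold $\tau$, let $z_Q$ be the value of $\xi_Q$ at which $Y_Q=\tau$. For a large integer $a_0$, define
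$$U=\#\{Q:Y_Q\ge\tau-2\varepsilon\},\qquad V=\#\{Q:Y_Q>\tau\},\qquad W=\sum_{z_Q>a_0}e^{-z_Q}\mathbf 1\{\xi_Q\ge0\}.$$
If $z_Q\le a_0$, the cube $Q$ is counted in $V$ with probability bounded below in terms of $a_0$. If $z_Q>a_0$, it is counted in $U$ with probability at most $\Pr[\xi_Q\ge z_Q-2/c']\le\frac12e^{-z_Q}$. Hence
$$\mathbb EU\le C_{a_0}\mathbb EV+\mathbb EW.$$

A sum $Z$ of independent $[0,1]$-valued variables satisfies each of $Z\le2\mathbb EZ+v$ and $\mathbb EZ\le2Z+2v$ with probability at least $1-e^{-v}$. Thus, with probability at least $1-3e^{-v}$,
$$U\le C'_{a_0}(V+v)+4W.$$

Take $v=Cu$, and use a union bound over levels, classes and thresholds $\tau\in\varepsilon\mathbb Z$ with $|\tau|\le C\sqrt u$. Together with the Gaussian tail bound for $\max|f|$, this lets us choose $\tau$ with $\tau-\varepsilon<\max f\le\tau$. The total failure probability is at most $e^{-2u}$.

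For this threshold $V=0$, and $U$ counts every cube of the class that meets $\mathcal X_\varepsilon$. A cube contributing to $W$ with $z_Q\in(a-1,a]$ meets $\mathcal X_{a\varepsilon}$. There are at most $Ca^{D/\nu}M$ such cubes. This follows by passing to a coarser level if $a\varepsilon\le1$, and by counting all cubes otherwise. Consequently,
$$M_j\le C''_{a_0}u+CM\sum_{a>a_0}a^{D/\nu}e^{-a}\le C''_{a_0}u+M/2$$
when $a_0$ is large enough. Taking the maximum over $j$ gives $M\le Cu$.

For the second assertion, (6) shows that $\phi_x$ is the image of the feature vector of $\tilde f$ under a linear map of norm at most $C$. On a cube of level $i$, the features of levels at most $i$ span at most $p^D$ dimensions. The remaining features have norm at most $C2^{-i\nu}$.

If $\varepsilon\ge A\sqrt u$, the zero subspace suffices. Otherwise take the first $i$ with $C2^{-i\nu}\le\varepsilon/(A\sqrt u)$. There are at most $C_A(\sqrt u/\varepsilon)^{D/\nu}$ cubes of this level in total. At most $C_Au^{1+D/(2\nu)}$ of them meet $\mathcal X_\varepsilon$. This follows from the first assertion if $\varepsilon\le1$, and from the total count otherwise. ∎

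### C.3 Proof of Lemma 4

Let $Q=[0,R]^D$ and $M=(R/r)^D+\log(1/r)$. Using distances in the supremum norm, set
$$\varrho(x)=r+\operatorname{dist}(x,Q),\qquad q_{jk}=2^j\big(r+\operatorname{dist}(\operatorname{supp}B_{jk},Q)\big).$$
For $q\ge1$, the number of indices with $q_{jk}\le q$ is at most
$$C\sum_{j:\,2^j\le q/r}(2^jR+q)^D\le Cq^{D+1}M. \tag{7}$$
Call $(j,k)$ *coarse* if $q_{jk}\le4p$. The parents of a coarse index are coarse.

**A symmetric tube.** Let $c_{jk}$ be the coefficient of $B_{jk}$ when the sum of the levels at most $j$ of $\tilde f$ is written as a spline of level $j$. Require
$$|c_{jk}|\le2^{-j\nu}\ \text{ for coarse indices},\qquad|\xi_{jk}|\le q_{jk}^{\nu/2}\ \text{ for the others}.$$
Given the earlier levels and their constraints, the constraints of level $j$ are independent. Each coarse one has probability at least $\Pr[|\xi+2^\nu|\le1]$. Each other one has probability at least $1-\exp(-q_{jk}^\nu/2)$. By (7), they all hold with probability at least $e^{-CM}$. In that case the coarse indices also satisfy $|\xi_{jk}|\le1+2^\nu$.

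For a point $x$, let $j(x)$ be the largest $j$ with $2^j\varrho(x)\le4p$. All splines of that level that are nonzero at $x$ are coarse. Therefore
$$|\tilde f(x)|\le2^{-j(x)\nu}+C\sum_{i>j(x)}2^{-i\nu}\big(2^i\varrho(x)\big)^{\nu/2}\le C\varrho(x)^\nu .$$
By (6) and Anderson's inequality, there is $C_2$ with $\Pr[|f|\le C_2\varrho^\nu\text{ everywhere}]\ge e^{-CM}$.

**A shift.** Let $h$ be the sum of $2^{-j\nu}B_{jk}$ over the coarse indices whose support misses $Q$. It is nonnegative and vanishes on $Q$. By (5) and (7), $|h|^2\le CM$.

If $\operatorname{dist}(x,Q)\ge r$, then $\operatorname{dist}(x,Q)\ge\varrho(x)/2>p2^{-j(x)}$. All splines of level $j(x)$ that are nonzero at $x$ then appear in $h$, so $h(x)\ge(\varrho(x)/4p)^\nu$.

By (3), the event $|f+C_2(4p)^\nu h|\le C_2\varrho^\nu$ has probability at least $e^{-CM}$. On this event, $f\le C_2(2r)^\nu$ everywhere and $f\ge-C_2r^\nu$ on $Q$. ∎

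### C.4 Proof of Lemma 5

Write $r'=2^{-j}$. The cube $[0,R]^D$ contains the disjoint supports of $M\ge c(R/r')^D$ splines of level $j$. One of these supports receives at most $t/M$ queries. Let $h=r'^{\,\nu}B_{jk}$ be the corresponding function. By (5),
$$\langle h,V_nh\rangle\le C+\frac{r'^{\,2\nu}t}{\eta^2M}.$$
There are grid points $x,y$ in its support with $h(x)-h(y)\ge cr'^{\,\nu}$. The Cauchy-Schwarz inequality gives $h(x)-h(y)\le\sigma_n(x,y)\langle h,V_nh\rangle^{1/2}$, which proves the lemma. ∎
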